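# Ranking in Dynamic Advertising Auctions: The Worst-Case Loss as a Renewal Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the dynamic auction of Menache, Ozdaglar, Srikant and Acemoglu, advertisers compete for ranked slots until they sell out. The $q\nu$ mechanism ranks them once and moves them up as others leave. We ask how its worst-case revenue loss, relative to the optimal auction, depends on the slot weights. We assume separable selling probabilities and regular valuations, allow several items per advertiser, and measure the loss in the limit of small per-period selling probabilities.

For log-concave weights, the loss is exactly $\max_b\beta_b(1-\beta_b)\le 1/4$, where $\beta_b$ is the weight share of the top $b$ slots. Log-convex weights form a renewal sequence, and we express the loss exactly through the overshoot of the associated renewal process. For long pages with weights $k^{-s}$, $0<s<1$, this leads to the generalized arcsine law. The worst page with $K$ slots loses $1/e-\Theta(1/\log^2K)$. The weights $1/k$ approach the loss $1/e$ even with one item per advertiser.

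## 1. INTRODUCTION

An advertiser with limited stock stops advertising once the stock is sold. Menache, Ozdaglar, Srikant and Acemoglu [9] showed that revenue maximization against such advertisers is a stochastic scheduling problem. With one slot, it is optimal to rank advertisers by the product of their selling probability $q$ and their virtual valuation $\nu$. With several slots, this $q\nu$ rule remains truthful and easy to price, but it is no longer optimal. The largest revenue gap in the simulations of [9] was 3.2%.

The rule loses revenue because it may give the best slots to advertisers who would have sold out in worse ones. The page then empties too early. How much this can cost should depend on how attention decays down the page, which a website can measure. We therefore ask: *given the slot weights, what is the largest fraction of the optimal revenue that the $q\nu$ mechanism can lose?*

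We answer this exactly for all log-concave and all log-convex weights. These include flat, linear, geometric and power-law pages. The values refer to the limit of small per-period selling probabilities. If those probabilities are at most $\eta$, each revenue guarantee holds with an extra factor $1-\eta$. Exactness for a fixed log-convex page uses advertisers with several items, an extension introduced for one slot in [9, Appendix C]. Some values follow.

| Weights of the $K$ slots | Worst-case loss |
|---|---|
| equal, $K$ even | $1/4$ |
| proportional to $(5,2,2)$ | $104/405\approx0.257$ |
| proportional to $1/k$, $K=10$ | $\approx0.275$ |
| proportional to $1/\sqrt k$, $K\to\infty$ | $\approx0.287$ |
| proportional to $1/k$, $K\to\infty$ | $1/e\approx0.368$ |

Our method bounds the optimal policy by setting aside a random number of the advertisers who leave last under the $q\nu$ rule. On a log-convex page, the right number is a first-passage position of a renewal process. The same process describes the departures in the worst instance, which makes the two bounds meet.

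**Related Work.** The $q\nu$ rule is the myopic policy for a stochastic depletion problem, so it earns half of the optimum by Chan and Farias [2]. Since selling probabilities do not vary in time, the greedy argument of [11], in the adaptive form of [4], improves this to $1-1/e$. We know of no better general guarantee, and of no earlier one that uses unequal slot weights.

The closest result is due to Skowron and Rzadca [12]. They prove a tight bound of $3/4$ on the utilization achieved by greedy scheduling of deterministic jobs on identical processors. The first row of the table is a stochastic, weighted version of their bound. Our contribution concerns unequal slots.

For weighted completion time on identical machines, the corresponding priority rule is analyzed in [8, 6, 13]. From that literature we borrow the reduction to equal priority indices, and the idea of placing many small jobs ahead of a few large ones. Our bound on the optimal policy rests on the classical capacity constraints for uniform machines [5]. From renewal theory we use Kaluza's theorem [7] and the Dynkin–Lamperti theorem [1].

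**Paper structure.** Section 2 sets up the model, and Section 3 gives a guarantee for arbitrary pages. Sections 4 and 5 show that it is exact for two classes of pages. Section 6 studies the worst page, and Section 7 concludes. Proofs are in Appendix A.

## 2. THE MULTI-SLOT AUCTION

### 2.1 Model

**Page.** A *page* is a vector of slot weights $w_1\ge\dots\ge w_K>0$, scaled to sum to one. We set $w_k=0$ for $k>K$ and
$$W(n)=w_1+\dots+w_n .$$
Thus $W(n)=1$ for $K\le n\le\infty$, and we put $W(n)=0$ for $n\le0$. The page is offered in periods $m=0,\dots,M-1$, with discount factor $0<\delta\le1$.

**Users.** User (advertiser) $i$ has $J_i\ge1$ items and a private value $t_i$ per sale. Values are independent. Each has a positive continuous density $f_i$, with distribution function $F_i$, on an interval $[\underline t_i,\bar t_i]\subset[0,\infty)$. We assume *regularity*: the virtual valuation $\nu_i=t_i-(1-F_i(t_i))/f_i(t_i)$ is strictly increasing in $t_i$.

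**Dynamic Setup.** In each period, a user holds at most one slot and a slot holds at most one user. User $i$ in slot $k$ sells one item with probability $q_iw_k\le 1$, independently of everything else. A user is *active* until it has sold all its items. All parameters other than the values are common knowledge. The case $J_i\equiv1$ is the separable model of [9, Section 6], up to the scaling of $w$.

A *policy* is a possibly randomized rule for filling the slots as a function of the history. The *exposure* of a user is the sum, over periods, of the weights of the slots it holds.

### 2.2 The $q\nu$ Mechanism

Users report their values once, and a mechanism selects a policy and payments. A mechanism is *feasible* if it is Bayesian incentive compatible and interim individually rational. Let $\tilde p_i(t)$ be the expected discounted number of sales of user $i$ under reports $t$.

We use two facts from Myerson [10], as applied in [9]. First, a feasible mechanism earns at most its virtual surplus $\mathbb E\sum_i\nu_i\tilde p_i(t)$. Second, if every $\tilde p_i$ is nondecreasing in $t_i$, then the payments
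$$t_i\tilde p_i(t)-\int_{\underline t_i}^{t_i}\tilde p_i(x,t_{-i})\,dx \tag{1}$$
give a feasible mechanism that earns exactly its virtual surplus.

The $q\nu$ *rule* ranks the users with $\nu_i>0$ by decreasing $q_i\nu_i$, breaking ties by index. In each period, it gives slot $k$ to the $k$th active user in this ranking. The next lemma extends [9, Theorem 5] to several items.

**Lemma 1.** *Under the $q\nu$ rule, $\tilde p_i$ is nondecreasing in $t_i$.*

Let $R^{q\nu}$ be the expected revenue of this rule with the payments (1). Let $R^*$ be the supremum of the expected revenue over feasible mechanisms.

### 2.3 The Loss of a Page

For $0<\eta<1$, an *$\eta$-instance* on the page $w$ consists of a horizon, a discount factor, and finitely many users with $q_iw_1\le\eta$.

**Definition 2.1.** *The* loss *of the page $w$ is*
$$\ell(w)=\lim_{\eta\downarrow0}\ \sup_{\eta\text{-instances}}\Big(1-\frac{R^{q\nu}}{R^*}\Big).$$
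*The* single-item loss *$\ell_1(w)\le\ell(w)$ is defined in the same way, with $J_i\equiv1$.*

The supremum is nondecreasing in $\eta$. Lower bounds on $\ell$ and $\ell_1$ therefore remain valid when selling probabilities are unrestricted.

## 3. A GUARANTEE FOR EVERY PAGE

Fix the reports, and number the users with $\nu_i>0$ in the $q\nu$ order. Consider the first $j$ of them over the first $T\le M$ periods. Let $N_m$ be the number of them that are active after $m$ periods under the $q\nu$ rule. Define the random variables
$$G=\frac1T\sum_{m=0}^{T-1}W(N_m),\qquad v=\min_{k\ge N_T}\Big\{W(k)+\frac1T\sum_{m=0}^{T-1}W(N_m-k)\Big\}. \tag{2}$$
The $q\nu$ rule gives these users total exposure $TG$.

**Lemma 2.** *In an $\eta$-instance, every policy gives users $1,\dots,j$ an expected total exposure of at most $T\,\mathbb E[v]/(1-\eta)$ in the first $T$ periods.*

The idea is to set aside the $k$ users who leave last under the $q\nu$ rule. No policy can give them more than $W(k)$ per period. The others sell out, so their exposure under the $q\nu$ rule limits what any policy can give them. We choose $k$ at random.

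**Definition 3.1.** *A* certificate *for $w$ is a family of random variables $D_b\in\{b,b+1,\dots,\infty\}$, $1\le b\le K$, such that*
$$\mathbb E\,W(n-D_b)\le W(n)-W(b),\qquad b\le n\le K. \tag{3}$$
*Writing $\wedge$ for the minimum, its* cost *is*
$$\Lambda(D)=\max_{1\le b\le n\le K}\ \max\Big\{\mathbb E\,W(D_b\wedge n)-W(b)W(n),\ \ \frac{\mathbb E\,W(D_b\wedge n)-W(b)}{W(n)}\Big\}. \tag{4}$$

**Theorem 1.** *If $D$ is a certificate for $w$, then every $\eta$-instance on $w$ satisfies*
$$R^{q\nu}\ge(1-\eta)\big(1-\Lambda(D)\big)R^*.$$
*In particular, $\ell(w)\le\Lambda(D)$.*

Every upper bound on $\ell$ below comes from a certificate, and so has this explicit form.

## 4. LIGHT-TAILED PAGES

**Definition 4.1.** *A page is* light-tailed *if, for all integers $b,d\ge1$,*
$$W(b+d)-W(b)\ge\big(1-W(b)\big)W(d). \tag{5}$$

This is the "new better than used" property of the distribution $w$. It holds for log-concave weights, meaning $w_k^2\ge w_{k-1}w_{k+1}$. Indeed, $w_{b+k}/w_k$ is then nonincreasing in $k\le K$. Hence $(W(b+d)-W(b))/W(d)$ is nonincreasing in $d$, and its limit is $1-W(b)$.

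**Theorem 2.** *For every light-tailed page,*
$$\ell(w)=\ell_1(w)=\max_{1\le b\le K}W(b)\big(1-W(b)\big)\le\tfrac14 .$$

In the worst instance, many quick sellers narrowly outrank $b$ slow ones. The quick sellers take the whole page and sell out, leaving all but $b$ slots empty.

## 5. RENEWAL PAGES

### 5.1 The Exact Loss

Put $u_j=w_{j+1}/w_1$ for $0\le j<K$, and define $g_1,\dots,g_{K-1}$ recursively by
$$u_n=\sum_{j=1}^n g_ju_{n-j},\qquad 1\le n<K. \tag{6}$$

**Definition 5.1.** *A page is a* renewal page *if all $g_j\ge0$.*

Log-convex weights, meaning $w_k^2\le w_{k-1}w_{k+1}$ for $1<k<K$, give a renewal page. This is Kaluza's theorem [7]. It follows by induction from the identity
$$u_ng_{n+1}=\sum_{j=1}^ng_j\,(u_{n+1}u_{n-j}-u_nu_{n+1-j}).$$

On a renewal page $\sum_jg_j\le1$, by (6) with $n=K-1$ and the monotonicity of $u$. Consider a random walk from $0$ whose steps equal $j$ with probability $g_j$, and $\infty$ with the remaining probability. By (6), it visits each $j<K$ with probability $u_j$. Let $D_b^*$ be its first position that is at least $b$.

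**Theorem 3.** *For every renewal page, $D^*$ is a certificate and*
$$\ell(w)=\Lambda(D^*).$$

The formula is explicit, since $\mathbb P(D_b^*=k)=\sum_{j=0}^{b-1}u_jg_{k-j}$ for $b\le k<K$. The second and third rows of the table come from the first expression in (4), at $(b,n)=(1,2)$ and $(2,5)$ respectively.

In the worst instance, each of the top $n$ slots has a user whose inventory lasts just the horizon in that slot. The $q\nu$ rule ranks these users in reverse. The two expressions in (4) correspond to the presence and absence of small users who could fill the rest of the page.

### 5.2 Power-Law Pages

For $0<s<1$, let $\alpha=1-s$. Let $B$ have the generalized arcsine density $\frac{\sin\pi\alpha}{\pi}x^{\alpha-1}(1-x)^{-\alpha}$ on $(0,1)$, and put
$$\lambda_s=\max_{y\ge1}\frac{\big(\mathbb E\min\{y,B^{-\alpha}\}\big)^2}{4y}.$$

**Theorem 4.** *Let $w_k$ be proportional to $k^{-s}$, with $0<s<1$. Then $\ell(w)\le\lambda_s$ for every $K$, and $\ell(w)\to\lambda_s$ as $K\to\infty$.*

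For $s=1/2$, the expectation equals $\frac2\pi\big(y\arcsin(1/y)+\operatorname{arccosh}y\big)$, and $\lambda_{1/2}\approx0.287$.

## 6. THE WORST PAGE

We now drop all assumptions on the shape of the page.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every $K\ge3$,*
$$\frac1e-\frac{3}{e\ln^2K}\ \le\ \sup_{w\text{ with }K\text{ slots}}\ell(w)\ \le\ \frac1e-\frac{c}{\ln^2K}.$$

Thus, for small enough selling probabilities, every page beats the generic guarantee $1-1/e$. That guarantee is nevertheless the best one valid for all pages, already in the single-item model of [9].

**Proposition 6.** *If $w_k$ is proportional to $1/k$, then $\ell_1(w)$ and $\ell(w)$ tend to $1/e$ as $K\to\infty$.*

## 7. CONCLUSION

For small selling probabilities, we determined the worst-case loss of the $q\nu$ mechanism on light-tailed pages and, allowing several items per user, on renewal pages. Light tails cap the loss at one quarter, while heavy tails can push it toward $1/e$. The bad instances combine nearly tied scores with very different selling times. They are therefore consistent with the small gaps that [9] observed on random instances.

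Three questions remain open. We do not know whether the factor $1-\eta$ in Theorem 1 can be removed. For a general renewal page, we have only an upper bound on the single-item loss. For pages in neither class, Theorem 1 gives a guarantee that we have not shown to be exact.

## APPENDIX

## A. PROOFS

**Proof of Lemma 1.** Draw independent uniform variables $\zeta_{im}$ on $[0,1]$. Let user $i$ in slot $k$ sell in period $m$ when $\zeta_{im}<q_iw_k$. A report with $\nu_i\le0$ yields no sales, so compare two reports with $\nu_i>0$.

The users ranked above $i$ form an initial segment of the others' ranking, and such a segment evolves without regard to the users below it. Raising $t_i$ can only shorten the segment. The slot available to $i$ is then weakly better in every period. Its cumulative sales, capped at $J_i$, are weakly larger at all times, and hence so are its discounted sales. □

**Proof of Lemma 2.** We run the given policy and the $q\nu$ rule on the same randomness. Give every item an independent exponential clock of mean one. A period in slot $k$ runs down the clock of user $i$'s current item by up to $-\ln(1-q_iw_k)$. If the clock expires, the item is sold and the rest of the period is unused.

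By memorylessness, the conditional probability of a sale is $q_iw_k$, as required. The conditional expected amount of clock used in the period is also $q_iw_k$. The amount used never exceeds $q_iw_k/(1-\eta)$.

Let $Y_i$ and $Y_i'$ be the exposures of $i$ in the first $T$ periods under the $q\nu$ rule and the given policy, respectively. Let $q_iZ_i$ be the total amount of $i$'s clocks that the given policy uses in those periods. Then
$$\mathbb EZ_i=\mathbb EY_i',\qquad (1-\eta)Z_i\le Y_i'.$$
If $i$ sells out within $T$ periods under the $q\nu$ rule, that rule uses all of $i$'s clocks. In that case we also have $(1-\eta)Z_i\le Y_i$.

Fix a sample path and $k\ge N_T$. Order users $1,\dots,j$ by their departure under the $q\nu$ rule, latest first, beginning with those still active after $T$ periods. Let $S$ consist of the first $k\wedge j$ users in this order.

The users outside $S$ sell out, and exactly $(N_m-k)^+$ of them are active in period $m$. Any $r$ users hold total weight at most $W(r)$ in a period. Therefore
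$$(1-\eta)\sum_{i\le j}Z_i\le\sum_{i\in S}Y_i'+\sum_{i\le j,\ i\notin S}Y_i\le TW(k)+\sum_{m=0}^{T-1}W(N_m-k).$$
Minimize over $k$ and take expectations. □

**Proof of Theorem 1.** Write $\Lambda=\Lambda(D)$, and note that $0\le\Lambda\le1$. We first show that, on every sample path,
$$G\ge(1-\Lambda)v. \tag{7}$$

Let $b=N_T$. Taking $k$ large in (2) gives $v\le1$. If $b\ge K$, then $G=1$. If $b=0$, then $k=0$ gives $v\le G$. Otherwise put $\beta=W(b)\in(0,1)$. Since $G\ge\beta$, we may assume $v>\beta$.

Keep the path fixed, so that expectations refer only to the certificate. Put $\omega=W(D_b)\ge\beta$, and choose $x\in[\beta,v]$ and an event $\mathcal E$ as follows.

- If $\mathbb P(\omega<v)\le1-\beta$, take $x=v$ and $\mathcal E=\{\omega<v\}$.
- Otherwise, let $x<v$ be a $(1-\beta)$-quantile of $\omega$. Randomizing on $\{\omega=x\}$ if necessary, take $\{\omega<x\}\subseteq\mathcal E\subseteq\{\omega\le x\}$ with $\mathbb P(\mathcal E)=1-\beta$.

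In both cases, $D_b$ is finite on $\mathcal E$. For every integer $n\ge b$,
$$\mathbb E\big[1_{\mathcal E}W(n-D_b)\big]\le W(n)-\beta .$$
This follows from (3) if $n\le K$, and from $\mathbb P(\mathcal E)\le1-\beta$ if $n>K$. Taking $k=D_b$ in (2) and integrating over $\mathcal E$, we get
$$G-\beta\ \ge\ \mathbb E\big[1_{\mathcal E}(v-\omega)\big]=(1-\beta)(v-x)+x-\mathbb E(x\wedge\omega).$$
Hence
$$v-G-\Lambda v\le\mathbb E(x\wedge\omega)-\beta+\beta(v-x)-\Lambda v .$$

We claim that the right side is nonpositive whenever $\beta\le x\le v\le1$. It is affine in $v$, so it suffices to check $v=1$ and $v=x$. In either case, it is affine in $x$ between consecutive values of $W$. So it suffices to check $x=W(n)$ with $b\le n\le K$. The two resulting inequalities say that the two expressions in (4) are at most $\Lambda$. This proves (7).

Next let $c_1\ge\dots\ge c_I>0$ be the positive scores $q_i\nu_i$, and set $c_{I+1}=0$. Put $d_T=\delta^{T-1}-\delta^T$ for $T<M$, and $d_M=\delta^{M-1}$. For a policy, let $Y(j,T)$ be the expected total exposure of users $1,\dots,j$ in the first $T$ periods. Dropping the users with $\nu_i\le0$ and summing by parts gives
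$$\sum_i\nu_i\tilde p_i\le\sum_{j=1}^I\sum_{T=1}^M(c_j-c_{j+1})\,d_T\,Y(j,T),$$
with equality for the $q\nu$ rule.

All coefficients are nonnegative. By Lemma 2 and (7), each $Y(j,T)$ under the $q\nu$ rule is at least $(1-\eta)(1-\Lambda)$ times its value under any policy. Average over the reports and apply the facts in Section 2.2. □

The lower bounds use two more lemmas.

**Lemma 3.** *Fix $M$, $\delta=1$, and an ordered list of pairs $(q_i,J_i)$. Suppose that ranking by list order gives expected total exposure $Y$, and that some policy gives $Y'>0$. Then there are regular valuations for which $R^{q\nu}/R^*$ is at most $Y/Y'$ plus an arbitrarily small amount.*

*Proof.* Let the list have length $I$, and put $\gamma_i=1+3(I-i)\varepsilon$ with $0<\varepsilon<1$. Let $q_it_i$ be uniform on $[\gamma_i,\gamma_i+\varepsilon]$. Then $q_i\nu_i\in[\gamma_i-\varepsilon,\gamma_i+\varepsilon]$. So the $q\nu$ order is always the list order, and $R^{q\nu}\le(1+3I\varepsilon)Y$.

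It is feasible to ignore the reports, run the other policy, and charge $1$ per unit of exposure. Hence $R^*\ge Y'$. □

**Lemma 4.** *Consider a group of users with a common $q$ and $J$ items in total, under any policy. Let $X_m$ be their number of sales minus $q$ times their total exposure after $m$ periods. Then $\mathbb E\sup_mX_m^2\le4J$.*

*Proof.* The process $X$ is a martingale. The conditional variance of each increment is at most the conditional expected number of sales in that period. Thus $\mathbb EX_m^2\le J$, and Doob's $L^2$ maximal inequality [3] gives the claim. □

**Proof of Theorem 2.** Write $\beta=W(b)$. Let $D_b=b$ with probability $1-\beta$, and $D_b=\infty$ otherwise. Then (3) follows from (5). Since $\mathbb EW(D_b\wedge n)=\beta(1-\beta)+\beta W(n)$, the two expressions in (4) are
$$\beta(1-\beta)\qquad\text{and}\qquad\beta\big(1-\beta/W(n)\big)\le\beta(1-\beta).$$
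Theorem 1 gives the upper bound.

For the lower bound, fix $b<K$ and $0<q\le\eta$, and let $M\to\infty$. List $\lfloor(1-\beta)qM\rfloor$ single-item *quick* users with parameter $q$, followed by $b$ single-item *slow* users with parameter $M^{-2}$. The following statements hold with probability tending to one.

No slow user sells within the horizon. By Lemma 4, the quick users absorb exposure $(1-\beta)M+o(M)$ before fewer than $K$ of them remain. Giving the top $b$ slots to the slow users and the rest to the quick ones therefore yields total exposure $M-o(M)$.

Under the list order, the quick users fill the page for $(1-\beta)M+o(M)$ periods. The last few leave within $o(M)$ further periods. Afterwards, the exposure per period is $\beta$. The total is $(1-\beta+\beta^2)M+o(M)$.

Total exposure never exceeds $M$, so these estimates also hold in expectation. Lemma 3 gives $\ell_1(w)\ge\beta(1-\beta)$. □

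**Proof of Theorem 3.** For $n\le K$, the walk visits $W(n)/w_1$ points of $\{0,\dots,n-1\}$ in expectation. Count its visits to $\{b,\dots,n-1\}$ by restarting it at $D_b^*$. This gives
$$\mathbb E\,W(n-D_b^*)=W(n)-W(b),\qquad b\le n\le K. \tag{8}$$
So $D^*$ is a certificate, and $\ell(w)\le\Lambda(D^*)$.

*The instance.* For the reverse inequality, fix $b\le n\le K$, $a\in\{0,1-W(n)\}$ and $0<q\le\eta$. A user of *size* $p$ has parameter $q$ and $\lceil qMp\rceil$ items. For each $k\le n$, create a *large* user $k$ of size $w_k$. If $a>0$, also create $L$ *small* users of size $w_k/L$ for each $n<k\le K$. Their total size is $a$.

List the small users first, and then the large users in the order $n,n-1,\dots,1$. We let $M\to\infty$, and then $L\to\infty$.

By Lemma 4, a user of size $p$ sells out after exposure $Mp+o(M)$, with probability tending to one. Give slot $k\le n$ to large user $k$, and give each other slot to its own small users in turn. This yields expected total exposure $(W(n)+a)M+o(M)$.

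*The fluid limit.* Continue the list order beyond the horizon, and divide time and exposure by $M$. A user gains exposure at rate $w_{r+1}$ while $r$ users above it are active. This rate is nondecreasing in time and eventually positive. The user's departure time is therefore a continuous function of the exposure it absorbs and of the departure times of the users above it.

By induction along the list, the departure times converge in probability to those of the deterministic system in which each user leaves when its exposure reaches its size. The expected total exposure by time $1$ converges as well, by bounded convergence.

In the deterministic system, the small users fill the page until fewer than $K$ remain. The remainder have total size at most $K/L$, and leave within time $K/(Lw_1)$. So, as $L\to\infty$, the small users fill the page until time $a$, and the large users start at that time with their full sizes.

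*The large users.* Define
$$\tau_r=\frac1{w_1}\Big(w_r-\sum_{j=1}^{n-r}g_jw_{r+j}\Big),\qquad 1\le r\le n .$$
These numbers are nonnegative, because $g_j\ge0$, $\sum_jg_j\le1$, and $w$ is nonincreasing. By (6), for $k\le n$,
$$\sum_{r=k}^n\tau_rw_{r-k+1}=\sum_{l=k}^nw_l\Big(u_{l-k}-\sum_{j=1}^{l-k}g_ju_{l-k-j}\Big)=w_k. \tag{9}$$

When users $1,\dots,r$ are active, user $k$ holds slot $r-k+1$. So (9) shows that the system passes through phases $r=n,n-1,\dots,1$ of lengths $\tau_r$, with user $r$ leaving at the end of phase $r$. The total exposure rate in phase $r$ is $W(r)$.

Bound each rate $\rho$ by $W(b)+(\rho-W(b))^+$. The total exposure $Y$ by time $1$ then satisfies
$$Y\le W(b)+a\big(1-W(b)\big)+\sum_{r=b+1}^n\tau_r\big(W(r)-W(b)\big).$$
Summing (9) over the users $k>d$ gives
$$\sum_{r=1}^n\tau_rW(r-d)=W(n)-W(d\wedge n),\qquad 1\le d\le\infty.$$
Put $d=D_b^*$ and use (8). The sum in the bound on $Y$ then equals $W(n)-\mathbb EW(D_b^*\wedge n)$. Lemma 3 yields
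$$\ell(w)\ge1-\frac{Y}{W(n)+a}\ge\frac{\mathbb EW(D_b^*\wedge n)-(1-a)W(b)}{W(n)+a}.$$
The choices $a=1-W(n)$ and $a=0$ give the two expressions in (4). □

The next two proofs share a bound on the cost. For given $b\le n$, put
$$\beta=W(b),\qquad y=W(n)/\beta,\qquad \varphi=\mathbb EW(D_b\wedge n)/\beta .$$
The expressions in (4) are then $\beta\varphi-\beta^2y$ and $(\varphi-1)/y$. Completing the square in each gives
$$\max\Big\{\beta\varphi-\beta^2y,\ \frac{\varphi-1}{y}\Big\}\le\frac{\varphi^2}{4y}. \tag{10}$$

**Proof of Theorem 4.** Let $U(n)=\sum_{k\le n}k^{-s}$. Extend $U$ linearly between integers, and by zero to negative arguments. Put $\psi(y)=\mathbb E\min\{y,B^{-\alpha}\}$.

*Upper bound.* We first show that $U^{1/\alpha}$ is superadditive on $[0,\infty)$. The inequality $(1+1/j)^{-s}\ge1-s/j$ can be written as
$$j(j+1)^{-s}-(j-1)j^{-s}\ge\alpha j^{-s}.$$
Summing gives $j(j+1)^{-s}\ge\alpha U(j)$. Thus $xU'(x)-\alpha U(x)$ is nonnegative at the left end of each interval $(j,j+1)$, and it increases on that interval. So $U(x)^{1/\alpha}/x$ is nondecreasing, which implies superadditivity.

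Next, for $0<x\le1$,
$$\mathbb E\big[(1-x/B)_+^\alpha\big]=\frac{\sin\pi\alpha}{\pi}\int_x^1\Big(\frac{z-x}{1-z}\Big)^\alpha\frac{dz}{z}=1-x^\alpha. \tag{11}$$
Indeed, the substitution $r=(z-x)/(1-z)$ turns the integral into
$$\int_0^\infty r^{\alpha-1}\Big(\frac1{1+r}-\frac{x}{x+r}\Big)dr=\frac{\pi}{\sin\pi\alpha}(1-x^\alpha).$$

Define $\tilde D\ge b$ by $U(\tilde D)=U(b)B^{-\alpha}$. Obtain $D_b$ by rounding $\tilde D$ randomly to a neighboring integer, preserving its conditional mean. The rounding changes neither $\mathbb EU(n-\tilde D)$ nor $\mathbb EU(\tilde D\wedge n)$, since both functions are linear between integers.

With $x=(U(b)/U(n))^{1/\alpha}$, superadditivity and (11) give
$$\mathbb EU(n-D_b)\le U(n)\,\mathbb E\big[(1-x/B)_+^\alpha\big]=U(n)-U(b).$$
Since $W=U/U(K)$ at integers up to $K$, this is a certificate. It has $\varphi=\psi(y)$, so (10) gives $\ell(w)\le\lambda_s$.

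*Convergence.* The variable $B^\alpha$ has an increasing density on $(0,1)$. Hence $\psi'(y)=\mathbb P(B^\alpha<1/y)\le1/y$, and $\psi(y)\le1+\ln y$. Also $\psi(1)=\psi'(1)=1$. So the maximum defining $\lambda_s$ is attained at some $y\in(1,\infty)$, where $\psi(y)=2y\psi'(y)\le2$. Put $\beta=\psi(y)/(2y)$, so that $\beta y\le1$.

The infinite sequence $u_j=(j+1)^{-s}$ is log-convex, so it defines a single renewal process. For every $K$, this process gives the same law of $D_b^*\wedge K$ as the walk in Section 5.1. Its renewal function is asymptotic to $n^\alpha/\alpha$.

The Dynkin–Lamperti theorem [1, Section 8.6] applies to any renewal process whose renewal function is regularly varying with index $\alpha\in(0,1)$. It states that the overshoot of level $b$, divided by $b$, converges in law to the density $\frac{\sin\pi\alpha}{\pi}x^{-\alpha}(1+x)^{-1}$ on $(0,\infty)$. Equivalently, $b/D_b^*$ converges in law to $B$.

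Take $b=\lfloor\beta^{1/\alpha}K\rfloor$ and $n=\lfloor(\beta y)^{1/\alpha}K\rfloor\le K$. By bounded convergence, the first expression in (4) tends to $\beta\psi(y)-\beta^2y=\lambda_s$. Theorem 3 completes the proof. □

**Proof of Theorem 5.** *Upper bound.* Let $h_k=w_k/W(k)$. This sequence is nonincreasing, and $kh_k\le1$. Fix $b$, put $\beta=W(b)$, and let $D^0$ satisfy $\mathbb P(D^0\ge k)=\beta/W(k)$ for $k\ge b$. Its point masses
$$\mu_k=\mathbb P(D^0=k)=\beta h_{k+1}/W(k),\qquad b\le k<\infty,$$
are nonincreasing. When $D^0=k<\infty$, *move* it to $b+\lfloor(k-b)/2\rfloor$ with probability $(k-b)h_k/8$. Call the result $D_b$.

We check (3) for $n=b+d$ with $d\ge1$; the case $d=0$ is trivial. If $D^0=k<n$, then
$$W(n-D_b)\le W(n)-D_bw_n\qquad\text{and}\qquad D_b\ge(k-b+1)/2 .$$
These outcomes contribute to $\mathbb EW(n-D_b)$ at most
$$W(n)\,\mathbb P(D^0<n)-w_n\mu_nd^2/4=W(n)-\beta-w_n\mu_nd^2/4 .$$
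An outcome $k\ge n$ contributes only if it is moved and $k<n+d$. These outcomes contribute at most
$$d\cdot\mu_n\cdot(dh_n/4)\cdot W(n)=w_n\mu_nd^2/4 .$$
Adding the two bounds proves (3).

We now bound the cost. If $n=b$, then (10) gives $1/4$, so let $n>b$. Put
$$z=\sum_{k=b+1}^nh_k,\qquad x=z-h_{b+1},\qquad H=\sum_{k=1}^K\frac1k .$$
Then $\mathbb EW(D^0\wedge n)=\beta(1+z)$. No move increases $W(D^0\wedge n)$, and a move from $k<n$ lowers it by at least $(k-b)w_k/2$. Using $h_k\ge h_{k+1}$ and then Hölder's inequality,
$$\varphi\le1+z-\frac1{16}\sum_{k=b+1}^{n-1}(k-b)^2h_{k+1}^3\le1+z-\frac{x^3}{16H^2}.$$
Moreover,
$$\ln y=-\sum_{k=b+1}^n\ln(1-h_k)\ge z+h_{b+1}^2/2 .$$
Thus $\varphi\le1+\ln y-\Delta$, where $\Delta=\ln y-z+x^3/(16H^2)\ge0$.

If $\ln y\le1/2$, then $\varphi^2/(4y)\le(1+\ln y)^2/(4y)\le\frac9{16}e^{-1/2}<0.35$.

Otherwise, note that $z\le1/4$, or $h_{b+1}\ge1/8$, or $x\ge1/8$. Each case gives $\Delta\ge2^{-13}H^{-2}$. Since $\varphi/2\le e^{\varphi/2-1}$,
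$$\frac{\varphi^2}{4y}\le\frac{e^{\varphi-2}}{y}\le e^{-1-\Delta}.$$
By (10) and Theorem 1, $\ell(w)\le\exp(-1-2^{-13}H^{-2})$. The upper bound follows from $H\le1+\ln K$.

*Lower bound.* For $\alpha\in(0,1]$, define a page by letting $u_j$ be the coefficient of $z^j$ in $(1-z)^{-\alpha}$. These coefficients are positive and nonincreasing. The $g_j$ are the coefficients of $1-(1-z)^\alpha$, which are nonnegative, so this is a renewal page. Extracting coefficients gives, for $j<K$,
$$\sum_{i=0}^{j}u_i=\prod_{i=1}^j\Big(1+\frac\alpha i\Big),\qquad \mathbb P(D_1^*>j)=\prod_{i=1}^j\Big(1-\frac\alpha i\Big).$$

Since $K\ge3$, we can choose $\alpha$ with $\sum_{j<K}u_j=e$. Then $\alpha\le1/\ln K$, because $1+\alpha/i\ge(1+1/i)^\alpha$. Theorem 3 with $b=1$ and $n=K$ gives
$$\ell(w)\ge\frac1e\sum_{j=1}^{K-1}u_j\,\mathbb P(D_1^*>j)=\frac1e\sum_{j=1}^{K-1}\frac{\alpha}{j+\alpha}\prod_{i=1}^j\Big(1-\frac{\alpha^2}{i^2}\Big).$$
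Each product is at least $(1-2\alpha^2)^+$. The inequality $x/(1+x)\ge\ln(1+x)-x^2/2$ for $x\ge 0$ gives $\sum_{j=1}^{K-1}\alpha/(j+\alpha)\ge1-\alpha^2$. Hence $\ell(w)\ge(1-3\alpha^2)/e$. □

**Proof of Proposition 6.** By Theorem 5, it suffices to show that $\liminf_K\ell_1(w)\ge1/e$. Fix an integer $L$, and let $H=\sum_{k\le K}1/k$, so that $w_k=1/(kH)$. For $l=1,\dots,L$, put
$$n_l=\lfloor K^{l/L}\rfloor,\qquad C_l=n_l\lceil H\rceil,\qquad S_l=C_1+\dots+C_l,$$
with $n_0=S_0=0$. As $K\to\infty$, both $W(n_l)$ and $W(2S_l)$ tend to $l/L$.

Class $l$ consists of $C_l$ single-item users with parameter $LC_l/M$. Take $M\ge K$ large enough to obtain an $\eta$-instance. List the classes in the order $L,L-1,\dots,1$. The error terms below vanish as $K\to\infty$, uniformly in $M$.

By Lemma 4, under any policy the following holds with probability $1-o(1)$. At all times, the exposure of each class is $M/L$ times the fraction of its users that have sold, up to $o(M)$. We work on this event.

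Suppose that class $l$ is given slots $n_{l-1}+1,\dots,n_l$. Either it keeps them full throughout, or a fraction at least $1-1/H$ of the class sells. In both cases, its exposure is at least $M/L-o(M)$. This policy therefore gives total exposure $M-o(M)$.

Now use the list order, and let $Y_m$ be the total exposure after $m$ periods. Suppose that $N>0$ users are then active, and let $l\le L$ be the largest index with $N>2S_{l-1}$. Then $N\le2S_l$, so
$$Y_{m+1}-Y_m=W(N)\le l/L+o(1).$$
In every earlier period, more than $S_{l-1}$ active users ranked above the classes $1,\dots,l-1$. Those classes have $S_{l-1}$ users in all, so they held total weight at most $1/H$ per period. Each of the other classes has absorbed at most $M/L+o(M)$. Hence $Y_m/M\le1-(l-1)/L+o(1)$, and
$$Y_{m+1}-Y_m\le1+\frac1L+o(1)-\frac{Y_m}{M}.$$
This inequality also holds when $N=0$. Iterating it gives
$$\frac{Y_M}{M}\le\Big(1+\frac1L+o(1)\Big)\Big(1-\big(1-\tfrac1M\big)^M\Big)=\Big(1+\frac1L\Big)\Big(1-\frac1e\Big)+o(1).$$
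Total exposure never exceeds $M$, so the estimates for both policies hold in expectation. Apply Lemma 3, let $K\to\infty$, and then let $L\to\infty$. □
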